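# A Short Reduction from Min-max to Min-max-min Robustness for Paths, Trees and Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract** In min-max-min robust optimization, $k$ feasible solutions are prepared in advance, and the cheapest one is used when the costs are revealed. For shortest paths, spanning trees and assignments, Buchheim and Kurtz reduced the min-max problem with $m$ scenarios to the min-max-min problem with $m+k-1$ scenarios, using a different construction in each case.

We prove all three reductions with one construction and one counting argument. The construction preserves the optimal value, nonnegativity of the costs, planarity and bipartiteness. We also include a short version of the known converse reduction for fixed $m$.

**Keywords** Robust Optimization · $k$-Adaptability · Discrete Uncertainty

## 1 Introduction

The costs of a route, a network or an assignment are often unknown at the time of planning. We consider problems

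$$\min_{x\in X} c^\top x \tag{M}$$

with a nonempty feasible set $X\subseteq\{0,1\}^n$, where $c$ is only known to belong to a finite list $U=\{c_1,\dots,c_m\}\subseteq\mathbb Q^n$ of scenarios. Protecting a single solution against all scenarios gives the min-max problem

$$\min_{x\in X}\ \max_{c\in U}\ c^\top x, \tag{M²}$$

see [2,10]. Building on $k$-adaptability [3,9], Buchheim and Kurtz [5] allow $k$ solutions to be prepared, which gives the min-max-min problem

$$\min_{x^{(1)},\dots,x^{(k)}\in X}\ \max_{c\in U}\ \min_{i=1,\dots,k}\ c^\top x^{(i)}. \tag{M³}$$

Their main complexity result for finite $U$ is a polynomial reduction from (M²) with $m$ scenarios to (M³) with $m+k-1$ scenarios, for shortest paths, spanning trees and assignments [4, Theorems 1–3]. Our theorem numbers and comparisons refer to [4]; the journal version is [6]. Their plan, which we keep, is to add $k-1$ scenarios whose large costs use up one solution each. They carry it out with three graph constructions and three systems of costs. For trees and assignments, several large positive and negative costs have to be balanced against each other.

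Related reductions are known for polyhedral uncertainty [5], and for bounded $k$-adaptability problems given by general linear or integer programs [11, Theorem 1]. These concern other classes of instances and do not contain the result above.

In this paper, two changes shorten the proof. First, we attach a $k$-way choice to the given graph by a bridge. It does not interact with the original problem, and the same graph serves for paths, trees and matchings. Second, the extra scenarios are copies of an original scenario, so their values need no separate estimate, whatever the signs of the costs. What remains is a count: if $k$ solutions make all $k$ choices, then each choice is made exactly once. Encoding independent choices in these three problems is a familiar device from representative selection, see e.g. [8]. Our contribution is to use it to unify and simplify the reduction.

Section 2 describes the graph. Section 3 proves the reduction, without the assumptions $k<m$ and, for trees, $|V|\ge k$ made in [4], and derives the hardness results. Sections 4 and 5 record the converse reduction for fixed $m$ and the consequences for approximation.

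## 2 Preliminaries

We write

$$\operatorname{val}_U(x^{(1)},\dots,x^{(k)})=\max_{c\in U}\ \min_{i=1,\dots,k}c^\top x^{(i)}$$

and denote the optimal value of (M³) by $\operatorname{opt}_k(X,U)$. Problem (M²) is the case $k=1$.

In this section and the next, $X$ is the set of $s$-$t$ paths, of spanning trees, or of perfect matchings of a graph $G=(V,E)$. The assignment problem is the bipartite case of the last one. For trees and matchings, let $t$ be an arbitrary node.

Define $G_k$ by adding to $G$ the $2k$ nodes $v_1,\dots,v_{2k-1},u$, the path $P=(t,v_1,\dots,v_{2k-1})$, and the *spokes* $f_i=(v_{2i-1},u)$ for $i=1,\dots,k$; see Figure 1. For paths, $u$ becomes the new terminal, and if $G$ is directed, the new edges are oriented as written. If $G$ is simple, planar or bipartite, then so is $G_k$.

```
( G   t )───v1────v2────v3────v4────v5
            │           │           │
         f1 │        f2 │        f3 │
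            └────────── u ──────────┘
```

**Fig. 1** The graph $G_3$.

Let $X'$ be the feasible set of the same problem on $G_k$. For $y\in X'$, let $\bar y$ be its restriction to $E$. We say that $y$ has *type $i$* if $f_i$ is its only spoke.

**Lemma 1**

(a) *Every $y\in X'$ contains a spoke and satisfies $\bar y\in X$.*

(b) *For every $x\in X$ and every $i\in\{1,\dots,k\}$, some $y\in X'$ of type $i$ satisfies $\bar y=x$.*

*Proof* (a) Every $y$ has an edge at $u$, which is a spoke. The only edge between $G$ and the $2k$ new nodes is $(t,v_1)$. Hence an $s$-$u$ path restricts to an $s$-$t$ path, and a spanning tree restricts to a spanning tree. A perfect matching avoids $(t,v_1)$ by parity, so it restricts to a perfect matching.

(b) Add $f_i$ to $x$. For paths, also add the part of $P$ from $t$ to $v_{2i-1}$. For trees, add all of $P$. For matchings, pair consecutive nodes along $v_1,\dots,v_{2i-2}$ and along $v_{2i},\dots,v_{2k-1}$. Both sequences have an even number of nodes, possibly zero. □

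## 3 Complexity

We can now prove Theorems 1, 2 and 3 of [4] together.

**Theorem 1** *For the shortest path, minimum spanning tree, perfect matching and assignment problems and any fixed $k\ge1$, Problem (M²) with $m$ scenarios reduces polynomially to Problem (M³) with $m+k-1$ scenarios.*

*More precisely, given $G$ and $U$, one can construct in polynomial time a list $U'$ of $m+k-1$ scenarios on $G_k$, nonnegative if $U$ is, such that*

$$\operatorname{opt}_k(X',U')=\operatorname{opt}_1(X,U),$$

*and every $k$-tuple over $X'$ of value $z$ has a member $y$ with $\operatorname{val}_U(\bar y)\le z$.*

*Proof* Let $L=\max_{c\in U}\|c\|_1$, so that $|c^\top x|\le L$ for all $c\in U$ and $x\in X$. For $c\in U$, let $c[i]$ be the extension of $c$ to $G_k$ with cost $2L+1$ on all spokes other than $f_i$ and cost zero on the remaining new edges. By Lemma 1(a), every $y\in X'$ satisfies

$$c[i]^\top y=c^\top\bar y\le L\ \text{ if $y$ has type $i$},\qquad c[i]^\top y>L\ \text{ otherwise}. \tag{1}$$

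Set

$$U'=\{c_1[1],\dots,c_m[1]\}\cup\{c_1[2],\dots,c_1[k]\}.$$

Given $x\in X$, take one extension of each type, using Lemma 1(b). By (1), the cheapest of them costs $c^\top x$ in scenario $c[i]$. Hence $\operatorname{opt}_k(X',U')\le\operatorname{opt}_1(X,U)$.

The reverse inequality follows from the last assertion of the theorem, so consider a $k$-tuple of value $z$. If $z>L$, any member will do. If $z\le L$, then by (1) the scenarios $c_1[1],\dots,c_1[k]$ force all $k$ types to occur. As there are only $k$ members, exactly one of them, say $y$, has type 1. By (1) again, $y$ is the cheapest member in every scenario $c[1]$. Thus $c^\top\bar y\le z$ for all $c\in U$. □

An optimal min-max solution is therefore the best of the $k$ restrictions of an optimal tuple.

*Remark 1* Any larger number of scenarios is reached by repeating $c_1[1]$. If scenarios must be distinct, give the copies different penalties above $2L+1$, which preserves (1). For $k=1$, work in $G_2$ so that there is a spoke to penalize.

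*Remark 2* The reduction also works for matchings that need not be perfect. Add to $G$ just a disjoint star with edges $f_1,\dots,f_k$. Let $c[i]$ be $-(2L+1)$ on $f_i$ and zero on the rest of the star. After adding the constant $2L+1$ to all objective values, (1) holds and the argument is unchanged.

The hardness results of [4] follow from Theorem 1 and the hardness of (M²) [10]. To be self-contained, we derive the latter from Lemma 1 as well, using the standard scenarios for Partition and 3-SAT.

**Corollary 1** *Fix $k\ge1$. For the problems of Theorem 1, Problem (M³) is NP-hard for every fixed $m>k$, and strongly NP-hard if $m$ is part of the input. Both statements hold on simple planar bipartite graphs with nonnegative integer costs.*

*Proof* Start with the single edge $(s,t)$ and apply the construction $G\mapsto G_2$ a total of $r$ times. Let $a_j,b_j$ be the spokes added in step $j$. By Lemma 1, every feasible solution contains at least one spoke of each pair, and every choice of exactly one per pair is realized. With nonnegative costs on the spokes and zero costs elsewhere, (M²) thus amounts to choosing $a_j$ or $b_j$ for each $j$. We encode two NP-complete problems [7]; all costs not mentioned are zero.

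For a Partition instance $w_1,\dots,w_r$, let $a_j$ cost $w_j$ in one scenario and $b_j$ cost $w_j$ in a second. The optimal value is at most $\frac12\sum_j w_j$ exactly if the numbers can be split into two parts of equal sum. Theorem 1 and Remark 1 give the first claim.

For a 3-SAT formula in $r$ variables, with three distinct variables per clause, read $a_j$ as true and $b_j$ as false. For each clause, take a scenario with cost 1 on the three spokes that falsify its literals. The optimal value is at most 2 exactly if the formula is satisfiable. Here $L=3$, so Theorem 1 produces costs in $\{0,1,7\}$, which gives the second claim. □

## 4 Pseudopolynomial Algorithms

The converse reduction holds for arbitrary $X$. It is the partition argument of [4, Theorem 4], which we write as an exchange of two minima.

**Theorem 2** *We have*

$$\operatorname{opt}_k(X,U)=\min_{U_1,\dots,U_k}\ \max_{i:\,U_i\neq\emptyset}\ \operatorname{opt}_1(X,U_i),$$

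*where the minimum ranges over all partitions of $U$ into $k$ possibly empty parts.*

*Proof* A best way to distribute the scenarios among $k$ given solutions is to assign each scenario to a cheapest one. Hence

$$\operatorname{val}_U(x^{(1)},\dots,x^{(k)})=\min_{U_1,\dots,U_k}\ \max_{i:\,U_i\ne\emptyset}\ \operatorname{val}_{U_i}(x^{(i)}). \tag{2}$$

Minimize over all tuples and exchange the two minima. Each $x^{(i)}$ occurs only in the $i$-th term, so it can be optimized separately. □

**Corollary 2** *For fixed $m$, a polynomial (pseudopolynomial) algorithm for (M²) with at most $m$ scenarios yields a polynomial (pseudopolynomial) algorithm for (M³) with $m$ scenarios.*

*Proof* We may assume $k\le m$, since one solution per scenario suffices. The number of partitions is then constant. For each partition, form a tuple by solving (M²) on its nonempty parts, repeating a solution for the empty parts. By (2) and Theorem 2, the best of these tuples is optimal. □

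## 5 Approximation Complexity

Both reductions also transfer approximation guarantees.

**Corollary 3** *Let all costs be nonnegative, let $k$ be fixed and let $\alpha\ge1$.*

(a) *For the problems of Theorem 1, an $\alpha$-approximation algorithm for (M³) with $m+k-1$ scenarios yields one for (M²) with $m$ scenarios.*

(b) *For any underlying problem and fixed $m$, an $\alpha$-approximation algorithm for (M²) with at most $m$ scenarios yields one for (M³) with $m$ scenarios.*

*Proof* Part (a) is immediate from Theorem 1. For (b), run the procedure of Corollary 2 with $\alpha$-approximate solutions. By (2) and Theorem 2, the tuple belonging to an optimal partition has value at most $\alpha\cdot\operatorname{opt}_k(X,U)$. □

For fixed $m$ and nonnegative costs, the min-max shortest path and spanning tree problems admit an FPTAS [1]. Since (b) makes only a constant number of calls, so do their min-max-min versions. In [4, Corollary 5], this is obtained through multi-objective approximation instead.
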